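# Nearly Minimax Indirect Sampling for Traversing Unknown Lipschitz Terrain

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Side information on the similarity of transition probabilities allows an agent to reuse each sample at nearby states. How widely samples should be reused for a given control objective has remained open. This paper answers the question, up to logarithmic factors, for a rover that cruises through $\mathbb R^d$, $d\ge2$, subject to a bounded additive slip whose unknown mean is Lipschitz in the position. The rover performs $K$ missions of $H$ steps, with $H$ above a constant. The missions are fixed in advance and may have different Lipschitz rewards. They share a smooth convex steering cost that is quadratic for large inputs. We show that the minimax regret per step is, up to logarithmic factors, the largest of $K^{-1/(d-1)}$, $H^{-2/3}$, and the solution $x$ of $KHx^{d+2}=\theta(x)$, where $\theta$ is the inverse modulus of convexity of the steering cost. A weighted sampling algorithm attains this rate, in polynomial time for fixed $d$. For a planar rover with quadratic cost and $K=H$, the regret over $T=KH$ steps has exponent $5/7$, below the exponent $3/4$ of Lipschitz learning in the plane.**

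## I. Introduction

This paper studies how quickly a vehicle can learn to cross terrain whose effect on its motion is unknown. A planetary rover slips by amounts that depend on the soil. It cannot measure the slip everywhere, but it may know that nearby locations behave alike.

Ornik et al. [11] proposed to exploit such knowledge by *indirect sampling*. A transition observed at one state is also counted, with a weight, at similar states, and a state is declared known once its counter reaches a threshold. Generous weights speed up learning but introduce bias. The authors observed that the best weights depend on the control objective, and identified the exact form of this dependence as a crucial open question.

Earlier work suggests two answers. A Lipschitz function of $d$ variables can be estimated from $T$ noisy samples with error of order $T^{-1/(d+2)}$ [16]. Paying this error at every step gives regret $T^{(d+1)/(d+2)}$, the worst-case rate for Lipschitz bandits [9], [15]. Worst-case bounds for Markov decision processes (MDPs) on metric spaces have this exponent or a larger one [7], [14], and work on continuous-time systems likewise charges the agent for the model uncertainty along its trajectory [17]. In linear-quadratic control, on the other hand, the loss is quadratic in the model error [10], which suggests $T^{d/(d+2)}$. Results for states that share a transition law exactly [3], [20] do not face the bias at all.

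We show that, for a cruising rover with a quadratic steering cost, neither answer is correct. We consider bounded additive slip with a Lipschitz mean, a sequence of missions with known Lipschitz rewards, and any smooth convex steering cost that is quadratic for large inputs. For every such cost we determine the minimax regret up to a factor of order $\log^2T$, and give weights that attain it. For the quadratic cost, when missions are both long and numerous, the exponent is $(2d+1)/(2d+3)$. The terrain thus behaves as if its dimension were $d-1/2$. To our knowledge, neither this rate nor its dependence on the cost was previously known.

The improvement has a simple source. With a quadratic cost, a route that loses $\varepsilon$ per step needs only $\varepsilon^{-1/2}$ straight legs, yet it crosses $\varepsilon^{-1}$ tiles of side $\varepsilon$. Independent errors in these tiles cancel, and the planner has too few choices to undo the cancellation. Hence $\varepsilon^{-3/2}$ samples per tile suffice in place of $\varepsilon^{-2}$.

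Several ingredients have precedents. Cancellation of independent errors is used in combinatorial bandits [6], [19], and pieces of size $\sqrt\varepsilon\times\varepsilon$ appear in the detection of curves [2]. Exploration based on nearby samples follows [8], [12]. We keep errors independent by the layering device of [4], [5], and compare estimated and true losses by an induction modeled on [1], [13]. The main lower bound follows Assouad's method [18].

Section II introduces the model and the weights. Section III bounds the error in the estimated value of a route. Section IV gives the control algorithm and matching regret bounds, and Section V evaluates them for particular costs. Two longer proofs are in the Appendix.

*Notation:* $|x|$ is the Euclidean norm of a vector or the size of a finite set, and $x_+=\max\{x,0\}$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$ and on $\Lambda$ from Assumption 2. Unnumbered constants may change between lines. We set $T=KH$ and $L=\log_2T$, and assume throughout that $H\ge H_0$ for a sufficiently large constant $H_0$.

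## II. Indirect Sampling

Let $d\ge2$. Consider the MDP with states and actions in $\mathbb R^d$ and transitions
$$s_{t+1}=s_t+\frac{a_t+\xi_t}{H},\qquad t=0,\ldots,H-1. \tag{1}$$
Given the past and $a_t$, the *slip* $\xi_t$ has an unknown law $P(s_t,\cdot)$. We call $P$ the *terrain* and write $b(s)$ for the mean of $P(s,\cdot)$. The agent observes its states, and hence its slips.

*Assumption 1:* Slips satisfy $|\xi_t|\le1$, and $|b(s)-b(\bar s)|\le|s-\bar s|$ for all $s,\bar s$.

In [11], the side information bounds differences of transition probabilities after a permutation of the states. Here the permutations are translations. If slips take values in a fixed finite set, such bounds proportional to $|s-\bar s|$ make $b$ Lipschitz. We retain only this consequence.

A *mission* consists of a start $s_0\in[0,1]^d$, a cruise velocity $\nu$ with $|\nu|=20$, a vector $\lambda$ with $|\lambda|\le3$, and 1-Lipschitz functions $r,g$. Its return is
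$$\sum_{t<H}\big(r(s_t)-\ell(a_t)\big)+Hg(s_H),\qquad \ell(a)=F(a-\nu)-\langle\lambda,a\rangle . \tag{2}$$
The value $20$ ensures that optimal routes keep moving forward. The known function $F$ is the *steering cost*.

*Assumption 2:* $F$ is convex, $\nabla F$ is $\Lambda$-Lipschitz, and $F(a)=|a|^2/2$ for $|a|\ge1$.

The agent performs $K$ missions on the same terrain. The sequence is arbitrary but fixed in advance, and each mission is revealed when it starts. Let $V_k^*$ be the optimal expected return of mission $k$ when $P$ is known. The *regret* is $\sum_kV_k^*$ minus the agent's total expected return. The *minimax regret* is its infimum over agents of the supremum over terrains and mission sequences.

The objective enters our bounds through one function.

*Definition 3:* Let $D(a',a)=F(a')-F(a)-\langle\nabla F(a),a'-a\rangle$. The *flatness* of $F$ is
$$\theta(x)=\sup\{|a'-a|:D(a',a)\le x\},\qquad x>0.$$

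Directional derivatives of $F$ increase along lines, so $|\nabla F|\le1$ on the unit ball. Thus $F-|\cdot|^2/2$ is 2-Lipschitz, and
$$D(a+z,a)\ge|z|^2/2-4|z|. \tag{3}$$
Together with Assumption 2 and convexity of $D(\cdot,a)$, this gives
$$\sqrt{2x}\le\theta(x)\le9\quad(x\le1),\qquad \theta(x)\le\theta(tx)\le t\,\theta(x)\quad(t\ge1). \tag{4}$$
Hence $x^{d+2}/\theta(x)$ is continuous and strictly increasing, and there is a unique $\varepsilon_T\in(0,1]$ with
$$T\varepsilon_T^{\,d+2}=\theta(\varepsilon_T). \tag{5}$$
The weights are determined by a minimal tile size $\varepsilon$ and a threshold $m$:
$$\varepsilon=\max\{\varepsilon_T,\;K^{-1/(d-1)},\;H^{-2/3}\},\qquad m=\lceil\theta(\varepsilon)/\varepsilon^2\rceil. \tag{6}$$

A *sample* is a pair consisting of a position and a slip. An *$h$-tile* is a half-open cube of the grid $h\mathbb Z^d$. Given a set of samples, Algorithm 4 returns an estimate $\tilde b(s)$ and the scale $\rho(s)$ at which it was formed.

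*Algorithm 4 (Weighted sampling at state $s$)*

1. **for** $h=\varepsilon,2\varepsilon,4\varepsilon,\ldots$ with $h<1$
2. &emsp;Let $Q$ be the $h$-tile containing $s$. Give weight 1 to samples positioned in $Q$ and weight 0 to all others. Let $\alpha_0(Q)$ be the total weight.
3. &emsp;**if** $\alpha_0(Q)\ge m$, **return** the weighted mean slip as $\tilde b(s)$, and $\rho(s)=h$.
4. **end for**
5. **return** $\tilde b(s)=0$ and $\rho(s)=1$.

*Remark 5:* The weights narrow as samples accumulate, as suggested in [11, Section V-A]. When $\theta(\varepsilon)$ is small, $m$ samples are far too few to estimate $b(s)$ within $\varepsilon$. The accuracy we need will hold only for entire routes.

## III. Bounding the Error in Route Values

Fix a mission. A *route* is a sequence $\gamma_0=s_0,\gamma_1,\ldots,\gamma_H$, with velocities $v_t=H(\gamma_{t+1}-\gamma_t)$. For a vector field $f$, let
$$J_f(\gamma)=\sum_{t<H}\big(r(\gamma_t)-\ell(v_t-f(\gamma_t))\big)+Hg(\gamma_H).$$
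We write $J=J_b$ and call $u_t=v_t-b(\gamma_t)$ the *controls* of the route. The controls determine the route. Since $\ell$ grows quadratically, $J$ attains its maximum $J^*$.

The rover can follow a route without a map. Let $n=\lceil H^{2/3}\rceil$, and let $\hat\xi_t$ be the mean of the last $\min\{t,n\}$ slips of the current mission, with $\hat\xi_0=0$. To *follow* $\gamma$ is to play
$$a_t=v_t-\hat\xi_t-\frac Hn(s_t-\gamma_t). \tag{7}$$

*Proposition 6:* Under Assumptions 1 and 2, the following hold.

(i) No policy has expected return above $J^*+CH^{1/3}$.

(ii) Suppose that $|v_t|\le31$ for all $t$. Then following $\gamma$ has expected return at least $J^*-2(J^*-J(\gamma))-CLH^{1/3}$. With probability at least $1-T^{-5}$, it keeps $|s_t-\gamma_t|\le CLH^{-2/3}$ for all $t$.

The proof is in the Appendix. We next show that few routes need to be considered. Divide the mission into consecutive *legs* of
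$$q=\max\Big\{1,\Big\lfloor\frac{\varepsilon H}{13\,\theta(\varepsilon)}\Big\rfloor\Big\}$$
steps, the last possibly shorter. Let $\Gamma$ consist of the routes whose velocity is constant on each leg, belongs to $(\varepsilon/d)\mathbb Z^d$, and is within distance $11$ of $\nu$. There are at most $C\theta(\varepsilon)/\varepsilon$ legs, so
$$\log|\Gamma|\le CL\,\theta(\varepsilon)/\varepsilon. \tag{8}$$
A route in $\Gamma$ advances by at least $9/H$ per step in the direction of $\nu$. Since $\varepsilon\ge1/H$, it follows that
$$\text{a route in }\Gamma\text{ spends at most }ChH\text{ steps in any }h\text{-tile, for }h\ge\varepsilon. \tag{9}$$

*Proposition 7:* $\max_{\gamma\in\Gamma}J(\gamma)\ge J^*-C\varepsilon H$.

*Proof:* Let $\gamma$ be an optimal route. Changing one control by $z$ moves each later state by at most $(1+1/H)^H|z|/H\le3|z|/H$. It therefore changes the terms involving $r$ and $g$ by at most $6|z|$ in total. Optimality gives $|\nabla\ell(u_t)|\le6$. Hence $|u_t-\nu|\le9$ and $|v_t-\nu|\le10$.

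Let $\gamma'$ interpolate $\gamma$ linearly on each leg. If $q=1$, nothing changes. Otherwise $\tau=q/H$ satisfies $\tau\le\varepsilon/(13\theta(\varepsilon))\le\sqrt\varepsilon$.

Fix a leg, and let a bar denote an average over it. Set $X=\overline{\ell(u)}-\ell(\bar u)$, which is the average of $D(u_t-\nu,\bar u-\nu)$. By (4), the average of $|u_t-\bar u|$ is at most $\theta(\varepsilon)(1+X/\varepsilon)$. As $b(\gamma_t)$ varies by at most $C\tau$ on the leg,
$$\delta:=\max_t|\gamma_t'-\gamma_t|\le\tau\theta(\varepsilon)(1+X/\varepsilon)+C\tau^2\le X/13+C\varepsilon .$$

The controls of $\gamma'$ are $\bar u+z_t$, where $z_t=\overline{b(\gamma)}-b(\gamma_t')$. We have $|z_t|\le C\tau$, $|\bar z|\le\delta$, and $|\nabla\ell(\bar u)|\le12$. By smoothness, their average cost is at most $\ell(\bar u)+12\delta+C\varepsilon$. The average of $r$ falls by at most $\delta$. Thus the average loss on the leg is at most $13\delta+C\varepsilon-X\le C\varepsilon$. The terminal state is unchanged.

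Finally, round the velocities to the lattice. This changes velocities and positions by at most $\varepsilon$, loses at most $C\varepsilon H$, and yields a route in $\Gamma$. ■

When the agent follows $\gamma$, it records the samples $(\gamma_t,\xi_t)$, using the planned positions. For a given set of samples, define the *bonus* of a route by
$$B(\gamma)=\sum_{t<H}\rho(\gamma_t).$$
The bonus depends only on the positions of the samples.

*Proposition 8:* Suppose that the samples come from following at most $K$ nonrandom routes with speeds at most $31$. For any fixed mission, with probability at least $1-T^{-3}$,
$$|J_{\tilde b}(\gamma)-J(\gamma)|\le C_1B(\gamma)+C_1L^2\varepsilon H\qquad\text{for all }\gamma\in\Gamma. \tag{10}$$

*Proof:* The counters $\alpha_0$ and the function $\rho$ are nonrandom. The noises $\zeta_t=\xi_t-b(s_t)$, listed in order of collection, are martingale differences bounded by $2$. Let $Z(s)$ be their mean over the tile used at $s$, with $Z(s)=0$ if $\rho(s)=1$.

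By Proposition 6, with probability at least $1-T^{-4}$ every sample was collected within $CL\varepsilon$ of its recorded position. On this event,
$$|\tilde b(s)-b(s)-Z(s)|\le\min\{4,\;C\rho(s)+CL\varepsilon\}.$$
There are at most $TL$ nonempty tiles. By Azuma's inequality, with probability at least $1-T^{-4}$ we have $|Z(s)|^2\le CL/m\le CL\varepsilon$ for all $s$. The controls of routes in $\Gamma$ are bounded, so expanding $\ell$ around $u_t$ gives
$$J_{\tilde b}(\gamma)-J(\gamma)=\sum_{t<H}\langle\nabla\ell(u_t),Z(\gamma_t)\rangle+O\big(B(\gamma)+L\varepsilon H\big). \tag{11}$$

Fix $\gamma$ and a scale $h<1$, and consider the terms of this sum with $\rho(\gamma_t)=h$. Let $N_Q$ of them lie in the $h$-tile $Q$, and put $B^{(h)}=h\sum_QN_Q$. These terms form a linear combination of the noises with nonrandom coefficients. A sample in $Q$ has a coefficient of norm at most $CN_Q/\alpha_0(Q)$. By (9), the squared norms sum to at most
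$$C\sum_QN_Q^2/m\le CHB^{(h)}/m .$$

Apply Azuma's inequality with a union bound over $\gamma$ and $h$, using (8). With probability at least $1-T^{-4}$, every such combination has absolute value at most
$$C\sqrt{\frac{L\theta(\varepsilon)}{\varepsilon}\cdot\frac{HB^{(h)}}{m}}\le C\sqrt{L\varepsilon HB^{(h)}}\le B^{(h)}+CL\varepsilon H .$$
There are at most $L$ scales, and $\sum_hB^{(h)}\le B(\gamma)$. Substitution into (11) proves (10). ■

## IV. Reduction in Regret Bounds

Proposition 8 requires the routes to be chosen independently of the slips being averaged. An agent that avoids tiles with unlucky estimates violates this requirement. We therefore keep $N=\lceil\log_2(1/\varepsilon)\rceil$ separate sets of samples, and let each set guide the collection of the next.

For the current mission, let $\tilde J_j$ and $B_j$ be the functions $J_{\tilde b}$ and $B$ computed from set $j$. Put $\tilde J_0=0$ and $\beta=24C_1$.

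*Algorithm 9 (Control with weighted sampling)*

1. Let the sets $1,\ldots,N$ be empty.
2. **repeat at each mission**
3. &emsp;**for** $j=1,\ldots,N$
4. &emsp;&emsp;Let $\gamma^j$ maximize $\tilde J_{j-1}+\beta B_j$ over $\Gamma$.
5. &emsp;&emsp;**if** $B_j(\gamma^j)>2^{-j}H$, follow $\gamma^j$, add its samples to set $j$, and go to the next mission.
6. &emsp;**end for**
7. &emsp;Follow a maximizer of $\tilde J_N$ over $\Gamma$, and discard its samples.
8. **end repeat**

Ties are broken by a fixed rule. Each objective is a sum over legs, and all routes lie in a bounded part of the lattice $s_0+\frac{\varepsilon}{dH}\mathbb Z^d$. Each maximization is therefore a dynamic program. For fixed $d$, given $\varepsilon$ and $\theta(\varepsilon)$, the algorithm uses a number of arithmetic operations and evaluations of $F,r,g$ that is polynomial in $T$.

*Theorem 10:* Under Assumptions 1 and 2, for all $K\ge1$, $H\ge H_0$, and every mission sequence fixed in advance, Algorithm 9 has regret at most
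$$CT\max\{\varepsilon_T,\;K^{-1/(d-1)},\;H^{-2/3}\}\log^2T .$$

*Proof:* We first establish the required independence. Generate the slips of mission $k$ from an independent random seed $U_{k,j}$ if its samples go to set $j$, and from $U_{k,N+1}$ if they are discarded. By (7), the samples of a mission depend only on its route and seed.

Whether a mission goes to set $j$, and with which route, depends only on the sets below $j$ and the positions already in set $j$. Condition on all seeds $U_{k,i}$ with $i<j$. By induction over missions, the sets below $j$ and all routes assigned to set $j$ are then nonrandom. Proposition 8 applies. With probability at least $1-1/T$, inequality (10) consequently holds for every set at the start of every mission. We work on this event.

Fix a mission, and define
$$G(\gamma)=\max_\Gamma J-J(\gamma),\qquad G_j(\gamma)=\max_\Gamma\tilde J_j-\tilde J_j(\gamma).$$
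Choose $C_2\ge3C_1$ so that $G\le C_2H$ on $\Gamma$. Let $\Delta=C_1L^2\varepsilon H$ and $A_j=C_22^{-j}H+4\Delta$. We claim that if the loop does not stop in iterations $1,\ldots,j$, then
$$|G_j-G|\le G/2+A_j\quad\text{on }\Gamma. \tag{12}$$

This holds for $j=0$. Suppose that it holds for $j-1$ and the loop does not stop in iteration $j$. By the choice of $\gamma^j$, every $\gamma\in\Gamma$ satisfies
$$\beta B_j(\gamma)\le G_{j-1}(\gamma)+\beta2^{-j}H .$$
Hence (10) gives
$$|\tilde J_j-J|\le G/16+A',\qquad A'=A_{j-1}/24+C_12^{-j}H+\Delta .$$
It follows that the maxima of $\tilde J_j$ and $J$ over $\Gamma$ differ by at most $A'$. Thus $|G_j-G|\le G/16+2A'$. Since $2A'\le A_j$, claim (12) follows.

If the loop stops in iteration $j$, then $G_{j-1}(\gamma^j)\le\beta B_j(\gamma^j)$ and $2^{-j}H<B_j(\gamma^j)$. By (12),
$$G(\gamma^j)\le2G_{j-1}(\gamma^j)+2A_{j-1}\le CB_j(\gamma^j)+8\Delta. \tag{13}$$
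If it never stops, the chosen route has $G\le2A_N\le C\Delta$.

It remains to add up the bonuses of the routes assigned to one set. A step has $\rho(\gamma_t)>h$ only if its $h$-tile held fewer than $m$ samples when the mission began. By (9), each tile receives at most $m+ChH$ such steps. The routes meet at most $Ch^{-d}$ tiles. Moreover, $\rho\le\varepsilon+\sum_{h<\rho}h$, where $h$ runs over the scales of Algorithm 4. The total bonus is therefore at most
$$T\varepsilon+C\sum_h\big(mh^{1-d}+Hh^{2-d}\big)\le T\varepsilon+C\theta(\varepsilon)\varepsilon^{-d-1}+CLH\varepsilon^{2-d}\le CLT\varepsilon .$$
The last step uses $\theta(\varepsilon)\le T\varepsilon^{d+2}$ and $\varepsilon^{1-d}\le K$, both of which follow from (6).

There are $N\le L$ sets, so the values of $G$ on the chosen routes sum to at most $CL^2T\varepsilon$. The excluded event adds at most $C_2$ to the expectation of this sum. By Propositions 6 and 7, the conditional expected regret of a mission with route $\gamma$ is at most $2G(\gamma)+CL\varepsilon H$. Summing over missions completes the proof. ■

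No other choice of weights, and no other method, can improve on this bound by more than the logarithmic factor.

*Theorem 11:* Let $F$ satisfy Assumption 2, and let $K\ge1$ and $H\ge H_0$. For every agent, there are a terrain satisfying Assumption 1 and a mission sequence on which the regret is at least
$$cT\max\{\varepsilon_T,\;K^{-1/(d-1)},\;H^{-2/3}\}.$$
If $\varepsilon_T\ge C\max\{K^{-1/(d-1)},H^{-2/3}\}$, the terrain can be chosen to have only two slip values, with probabilities that are 1-Lipschitz in the state.

The proof is in the Appendix. The three terms have different causes. The first is the price of statistical noise. The second arises because $K$ routes leave parts of the terrain unvisited. The third arises because Assumption 1 constrains only the mean of the slip. When the first term dominates, the last statement of Theorem 11 shows that bounds on the probabilities themselves, as in [11], do not improve the rate.

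## V. Examples

### A. Dependence on the Objective

For a fixed $p\ge2$, let $F(a)=|a|^p/p+1/2-1/p$ on the unit ball. Away from the unit sphere, the Hessian of $F$ is at least $\min\{|a|,1\}^{p-2}$ times the identity. Integration along a segment gives $D(a+z,a)\ge c|z|^p$ for $|z|\le1$, while $D(z,0)=|z|^p/p$. Hence $\theta(x)$ has order $x^{1/p}$ for $x\le1$, and $\varepsilon_T$ has order $T^{-1/(d+2-1/p)}$. If instead $F$ is affine along some segment, as a fuel cost may be, then $\theta$ is bounded away from zero.

For $d=2$ and $K=H$, the term $\varepsilon_T$ dominates in all these cases. The table gives the resulting orders, with logarithms and constants depending on $F$ omitted.

| Steering cost | Tile size $\varepsilon$ | Threshold $m$ | Minimax regret |
|---|---|---|---|
| Quadratic | $T^{-2/7}$ | $\varepsilon^{-3/2}$ | $T^{5/7}$ |
| Quartic near the origin | $T^{-4/15}$ | $\varepsilon^{-7/4}$ | $T^{11/15}$ |
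| Affine along a segment | $T^{-1/4}$ | $\varepsilon^{-2}$ | $T^{3/4}$ |

The classical Lipschitz exponent thus belongs to the flattest costs. For the quadratic cost in the plane and arbitrary $K$, the minimax regret has order $T^{5/7}+H+KH^{1/3}$, up to logarithms.

### B. Learning versus Control

Tiles of side $T^{-1/(d+2)}$ balance bias and variance when the aim is to estimate $b$. They can be too wide for control.

Take the quadratic cost, the coordinate vectors $e_1,e_2$, and the mission $s_0=0$, $\nu=20e_1$, $\lambda=-e_1$, $r=0$, $g(s)=\langle e_1,s\rangle$. Up to an additive constant,
$$J(\gamma)=\sum_{t<H}\big(\langle e_1,b(\gamma_t)\rangle-|u_t-\nu|^2/2\big).$$
For $h\le1$, let $b(s)=\frac h{2\pi}\sin(2\pi\langle e_2,s\rangle/h)\,e_1$.

This field averages to zero over every $h$-tile. A planner given those exact averages drives straight and obtains value zero. The constant control $\nu+(h/4)e_2$ obtains
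$$\frac h{2\pi}\sum_{t<H}\sin\frac{\pi t}{2H}-\frac{h^2H}{32}\ge\frac{hH}{20}.$$
With $h=T^{-1/(d+2)}$, the loss per step is polynomially larger than $\varepsilon_T$. Control calls for narrower weights, and noisier local estimates, than estimation does.

## VI. Conclusions

For a cruising rover with bounded additive slip of Lipschitz mean, this paper determines the minimax regret up to logarithmic factors, for every steering cost satisfying Assumption 2. Equations (5) and (6) convert the flatness of the cost into nearly optimal sample weights. They answer the question of [11] for this family of objectives, though not for general MDPs.

Two questions remain within the present model. The lower bounds for the first two terms use different starts and rewards across missions, so a smaller rate may be possible when one mission is repeated. Also, the term $H^{-2/3}$ may be reducible when the entire slip law is Lipschitz. Slip that depends on the action is a natural further direction.

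## Appendix

*Proof of Proposition 6:* Write $\zeta_t=\xi_t-b(s_t)$, with $\zeta_t=0$ for $t\ge H$. These are martingale differences with conditional second moments at most $1$. We use the discrete Grönwall inequality: if $0\le x_t\le x+H^{-1}\sum_{i<t}x_i$ for all $t\le H$, then $x_t\le3x$.

(i) Fix a policy. We may assume that $E\sum_t|a_t|^2<\infty$, since otherwise its expected return is $-\infty$. Let
$$\bar\zeta_t=\frac1n\sum_{i=t}^{t+n-1}\zeta_i,$$
and let $\gamma$ be the random route with controls $a_t+\bar\zeta_t$. Given the history and $a_t$, the vector $\bar\zeta_t$ has mean zero and second moment at most $1/n$. Hence
$$E\,\ell(a_t+\bar\zeta_t)\le E\,\ell(a_t)+\Lambda/(2n).$$

The sum $\sum_{i<t}(\zeta_i-\bar\zeta_i)$ involves at most $2n$ noises with nonzero coefficients, each of absolute value at most $1$. Its expected norm is at most $\sqrt{2n}$. Grönwall's inequality gives $E|s_t-\gamma_t|\le3\sqrt{2n}/H$. The expected return is therefore at most
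$$E\,J(\gamma)+\frac{\Lambda H}{2n}+6\sqrt{2n}\le J^*+CH^{1/3}.$$

(ii) Put $\eta_t=H(s_t-\gamma_t)$. By (1) and (7),
$$\eta_{t+1}=(1-1/n)\eta_t+\xi_t-\hat\xi_t .$$
Thus $|\eta_t|\le2n$, and each step has length at most $35/H$. Define $\hat\zeta_t$ in the same way as $\hat\xi_t$. Then $b(s_t)-\hat\xi_t=z_t-\hat\zeta_t$, where $|z_0|\le1$ and $|z_t|\le35n/H$ for $t\ge1$. Consequently,
$$\eta_t=\sum_{i<t}(1-1/n)^{t-1-i}(\zeta_i-\hat\zeta_i+z_i).$$

The terms $z_i$ contribute at most $CH^{1/3}$. The matrix taking $\zeta$ to $\hat\zeta$ is nonnegative, with row sums at most $1$ and column sums at most $1+\ln n$. Its squared operator norm is thus at most $1+\ln n$. The coefficients of the noises in $\eta_t$ therefore have squared sum at most $CnL$. This gives $E|\eta_t|^2\le CLH^{2/3}$, and Azuma's inequality gives the stated bound on $|s_t-\gamma_t|$.

Next, $a_t-u_t=b(\gamma_t)-b(s_t)+z_t-\hat\zeta_t-\eta_t/n$. Since $E|\hat\zeta_t|^2\le1/\min\{t,n\}$ for $t\ge1$,
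$$\sum_{t<H}E|a_t-u_t|^2\le CLH^{1/3}. \tag{14}$$
Let $\delta_t=Ea_t-u_t$. The partial sums
$$\sum_{i<t}\delta_i=E\eta_t-\sum_{i<t}E[b(s_i)-b(\gamma_i)]$$
have norm at most $CLH^{1/3}$. By Grönwall's inequality, the route $\gamma'$ with controls $u_t-\delta_t$ stays within $CLH^{-2/3}$ of $\gamma$.

When $E\,\ell(a_t)$ and $\ell(u_t-\delta_t)$ are expanded around $u_t$, their first-order terms cancel:
$$E\,\ell(a_t)+\ell(u_t-\delta_t)\le2\ell(u_t)+\Lambda E|a_t-u_t|^2 .$$
By (14) and the Lipschitz property of $r$ and $g$, the expected return plus $J(\gamma')$ is at least $2J(\gamma)-CLH^{1/3}$. Since $J(\gamma')\le J^*$, the claim follows. ■

*Proof of Theorem 11:* We bound the regret averaged over random terrains and mission sequences, which suffices.

All three constructions use the following setup. Let $e_1,e_2$ be orthonormal, and let $|a^\circ|\le2$. Choose $\nu$ with $|\nu|=20$ so that $v^\circ=\nu+a^\circ$ is a positive multiple of $e_1$. Then $18\le|v^\circ|\le22$. Set $\lambda=\nabla F(a^\circ)-e_1$ and $g(s)=\langle e_1,s\rangle$.

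Write $\omega_t=a_t-v^\circ$ and $D_t=D(a^\circ+\omega_t,a^\circ)$. By (1) and (2), the expected return equals $E[Y]$ plus a term independent of the policy, where
$$Y=\sum_{t<H}\big(r(s_t)+\langle e_1,b(s_t)\rangle-D_t\big). \tag{15}$$
If $|a^\circ|=2$, then $D_t=|\omega_t|^2/2$ for $|\omega_t|\le1$. In that case, using convexity for $1\le|\omega_t|\le16$ and (3) beyond, we always have
$$D_t\ge|\omega_t|^2/32. \tag{16}$$

We write states as $s=o+xe_1+y$, where $o$ is the center of $[0,1]^d$ and $y\perp e_1$. The theorem follows from three claims.

*Claim 1:* The minimax regret is at least $cTH^{-2/3}$.

*Claim 2:* The minimax regret is at least $cTK^{-1/(d-1)}$.

*Claim 3:* The minimax regret is at least $cT\varepsilon_T$.

*Proof of Claim 1:* Take $|a^\circ|=2$, $s_0=o$, and $r(s)=-|\langle y,e_2\rangle|$. Draw $y^*$ uniformly from $[0,1/H]$. Let the slip be zero on the hyperplane $\langle y,e_2\rangle=y^*$, and $\pm e_2$ with equal probabilities elsewhere. Then $b=0$.

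A policy that knows $y^*$ can aim at the lateral coordinate $y^*+1/H$ until it lands on the hyperplane, and play $v^\circ$ afterwards. Each attempt has $|\omega_t|\le2$ and succeeds with probability $1/2$. Hence $E[Y]\ge-C$ for this policy.

Now run the agent on the terrain without the special hyperplane. Its finitely many states are independent of $y^*$, so almost surely none lies on that hyperplane. Its run on the true terrain therefore has the same law.

Let $w_t=\langle s_t-o,e_2\rangle$ and $n=\lceil H^{2/3}\rceil$. A sum of $n$ independent signs has mean absolute value at least $c\sqrt n$. Thus, for $t<H-n$,
$$c\sqrt n\le H\big(E|w_t|+E|w_{t+n}|\big)+\sum_{i=t}^{t+n-1}E|\omega_i| .$$
Sum over $t$ and put $X=-E[Y]$. By (16) and the Cauchy–Schwarz inequality,
$$cH^{4/3}\le2HX+n\sqrt{32HX}.$$
Hence $X\ge cH^{1/3}$ in every mission. For $H\ge H_0$, the claim follows.

*A terrain for Claims 2 and 3:* Suppose that $2h\le\tau_1\le\tau\le1/4$ and $hH\ge300$. Choose a maximal $8h$-separated set of *lane* centers $y_1,\ldots,y_M$ in $\{y\perp e_1:|y|\le1/2\}$. Then $ch^{1-d}\le M\le Ch^{1-d}$.

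Starting from $x=0$, alternate gaps of length $\tau$ with intervals of length $\tau_1$. Use $N_0=\lfloor1/(\tau+\tau_1)\rfloor\ge1/(4\tau)$ intervals. For an interval $I$ and a lane $i$, the *patch* $W$ is the set where $x\in I$ and $|y-y_i|\le2h$.

Let $\chi_I$ be the tent function that equals $1$ at the center of $I$ and vanishes outside $I$. Define
$$\psi_W(s)=\tfrac12\chi_I(x)\big[(h-|y-y_i-he_2|)_+-(h-|y-y_i+he_2|)_+\big].$$
With independent uniform signs $\sigma_W$, set $\phi=\sum_W\sigma_W\psi_W$ and $b=\phi e_1$. The functions $\psi_W$ are 1-Lipschitz and have disjoint supports. Thus $b$ is 1-Lipschitz and $|\phi|\le h/2$. All slips will be parallel to $e_1$.

The mission in lane $i$ starts at $o+y_i$ and has $r(s)=-(|y-y_i|-2h)_+$. Outside the patches of this lane, $r+\phi\le0$. Therefore
$$Y\le\sum_{W\text{ in lane }i}\ \sum_{t<H}\sigma_W\psi_W(s_t)-\sum_{t<H}D_t. \tag{17}$$

An *informed policy* plays $v^\circ$, except during the first $\lfloor\tau H/30\rfloor$ steps of each gap. There it adds a constant multiple of $e_2$ so as to reach $y_i+\sigma_Whe_2$, where $W$ is the next patch. It moves sideways by at most $2h$, with $|\omega_t|\le70h/\tau$.

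Its forward speed lies in $[17,23]$. It thus crosses every patch of the lane, spending at least $\tau_1H/50$ steps in the middle half of each interval, where $\phi\ge h/4$. Along its path, $r=0$ and $\phi\ge0$. If its cost $\sum D_t$ in each gap is at most $h\tau_1H/400$, it achieves
$$Y\ge N_0h\tau_1H/400. \tag{18}$$

*Proof of Claim 2:* Take $|a^\circ|=2$ and deterministic slips $\xi_t=b(s_t)$. Set
$$h=\kappa K^{-1/(d-1)},\qquad\tau_1=\delta\sqrt h,\qquad\tau=\sqrt h/\delta^2 .$$
Here $\delta$ is a small constant, and $\kappa$ is small in terms of $\delta$. If $hH<300$, Claim 1 suffices. Otherwise, the informed policy pays at most $Ch^2H/\tau=C\delta h\tau_1H$ per gap, so (18) holds.

Choose the lanes of the missions independently and uniformly. We may assume that the agent's expected total of $D_t$ over all missions is at most $hT$. Otherwise its expected total of $Y$ is negative, and (18) finishes the proof. By (16), its expected total of $|\omega_t|$ is at most $T\sqrt{32h}$.

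Distinct patches are at least $\tau$ apart along $e_1$ or at least $4h$ apart sideways. A mission therefore visits at most $C/\tau+C\sum_t|\omega_t|/(hH)$ patches. Call a patch *old* if an earlier mission visited it. The expected number of old patches in the current lane is at most
$$\frac{CK}{M\sqrt h}\le C\kappa^{d-1}\delta^{-2}N_0. \tag{19}$$

To bound $Y$ in the current mission, consider an auxiliary trajectory. It copies the agent until the first action that would bring $\sum D_t$ above $2hH$, and uses $v^\circ$ in place of that action and all later ones. On this trajectory, let $U$ be the right side of (17) with $D_t$ replaced by $D_t/2$. If no replacement occurs, then $Y\le U$. If one does, then $Y\le-3hH/2\le U$. It remains to bound $E[U]$, so we work with the auxiliary trajectory.

By (16), $\sum_t|\omega_t|^2\le64hH$. Let $n=\lceil\tau_1H\rceil$. For small $\kappa$, the Cauchy–Schwarz inequality shows that the displacement over any $j$ consecutive steps is within $\max\{j,n\}/H$ of $jv^\circ/H$.

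For each visited patch $W$ of the lane, let $t_W$ be the time of the first visit. All visits to $W$ then lie in the window $\mathcal I_W=[t_W,t_W+n)\cap[0,H)$. These windows are disjoint, because $23n/H<\tau$.

Define
$$X_W=\sum_{t\in\mathcal I_W}\psi_W\big(s_{t_W}+(t-t_W)v^\circ/H\big),$$
with $X_W=0$ for unvisited patches. Then $|X_W|\le h\tau_1H$. The Lipschitz property and (16) give
$$\sum_{t\in\mathcal I_W}\Big(\sigma_W\psi_W(s_t)-\frac{D_t}2\Big)\le\sigma_WX_W+\frac{n^2h}H+\sum_{t\in\mathcal I_W}\Big(\frac nH|\omega_t|-\frac{|\omega_t|^2}{64}\Big).$$
The right side is at most $\sigma_WX_W+C\delta^2h\tau_1H$.

If $W$ is not old, then $X_W$ is determined before any observation depends on $\sigma_W$. Such terms $\sigma_WX_W$ contribute zero in expectation. By (19),
$$E[Y]\le CN_0h\tau_1H\big(\delta^2+\kappa^{d-1}\delta^{-2}\big).$$
For suitable $\delta$ and $\kappa$, this is at most half the bound in (18). The regret is at least $c\delta^3hT$.

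*Proof of Claim 3:* Let $h=\kappa\varepsilon_T$ for a small constant $\kappa$. We first locate a flat part of $F$. By Definition 3, there are $a,a'$ with $D(a',a)\le h$ and $|a'-a|\ge\theta(h)/2$. Their midpoint $a^\circ$ and $z=(a'-a)/2$ satisfy
$$F(a^\circ+z)+F(a^\circ-z)-2F(a^\circ)\le h,\qquad|z|\ge\theta(h)/4. \tag{20}$$
If $|a^\circ|>2$, then $F$ is quadratic within distance $1$ of $a^\circ$. Convexity and (20) then give $|z|^2\le h<1$, so (20) also holds at any point of norm $2$. We may thus assume that $|a^\circ|\le2$. By (20) and convexity,
$$D(a^\circ+uz,a^\circ)\le h|u|\qquad\text{for }-1\le u\le1.$$

Take $e_2=z/|z|$, any unit vector $e_1\perp e_2$, and $\tau_1=\tau=3200h/\theta(h)$. By (4), these lengths are admissible for small $\kappa$. Let the slip be $\pm e_1$ with probabilities $(1\pm\phi(s))/2$.

If $hH<300$ or $K<M$, Claims 1 and 2 suffice. Neither case occurs under the last hypothesis of the theorem. In the remaining case, let the missions cycle through the lanes, so that each lane is used at most $2K/M$ times.

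The informed policy has $|\omega_t|\le|z|$ and pays at most $2h^2H/|z|\le h\tau H/400$ per gap. By (18), it achieves $Y\ge hH/1600$ in each mission.

We now bound the time the agent can spend in patches. Call a step *wild* if $|\omega_t|>9$. By (4), a wild step has $D_t\ge|\omega_t|/9$, and it moves backwards along $e_1$ by at most $|\omega_t|/H$. Every other step moves forward by more than $1/H$.

Extend each interval $I$ forward by $1/H$; the extended intervals are disjoint. The forward distance traveled inside any of them is at most its length plus the backward distance traveled inside it. If $N_{k,W}$ counts the steps of mission $k$ in $W$, it follows that
$$\sum_{W\text{ in the lane of mission }k}(N_{k,W}-2\tau H)_+\le\sum_{t\text{ wild}}(1+|\omega_t|)\le10\sum_{t<H}D_t. \tag{21}$$

Let $\mu_W$ be the maximum, over all $T$ steps, of $|E[\sigma_W\mid\text{history}]|$. In (17), condition each term on the history at its step. Using (21), $\mu_W\le1$, and $5h\le1$, we obtain
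$$E\sum_kY_k\le h\tau H\,\frac{2K}M\sum_WE\mu_W\le\frac{hT}{MN_0}\sum_WE\mu_W. \tag{22}$$

Let $\mathcal H$ be the entire history and $N_W=\sum_kN_{k,W}$. We bound the mutual information $I(\sigma_W;\mathcal H)$. Conditioning on the other signs cannot decrease it, since the signs are independent. The conditional information is at most the mean relative entropy of the law of $\mathcal H$ with respect to its law when $\sigma_W$ is replaced by $0$.

Only steps in $W$ contribute to this relative entropy, each by at most $\psi_W(s_t)^2\le h^2/4$. Hence $I(\sigma_W;\mathcal H)\le h^2E[N_W]/4$. Doob's maximal inequality and Pinsker's inequality give
$$E\mu_W^2\le4E\big[E[\sigma_W\mid\mathcal H]^2\big]\le8I(\sigma_W;\mathcal H)\le2h^2E[N_W].$$
Since $\sum_WN_W\le T$, equations (4) and (5) yield
$$\frac1{MN_0}\sum_WE\mu_W\le\sqrt{\frac{2h^2T}{MN_0}}\le C\sqrt{\frac{Th^{d+2}}{\theta(h)}}\le C\kappa^{(d+1)/2}.$$

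For small $\kappa$, the right side of (22) is at most $hT/3200$. The informed policy obtains at least $hT/1600$, so the regret is at least $\kappa T\varepsilon_T/3200$. This terrain has two slip values with 1-Lipschitz probabilities, which also proves the last statement of the theorem. ■
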